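# The Minimal Order of Unknown Input Multi-Observers under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a bank of observers needs to estimate the state of a discrete-time linear time-invariant (LTI) system under sparse, unbounded actuator and sensor attacks, with an exponential error bound that is independent of the attacks. Assuming that the usual unknown input observers exist, we show that a count of invariant zeros determines the minimal order of an LTI bank up to polynomial factors. For memoryless selection rules and the least possible number of sensors, we find the minimum exactly for almost every plant. Our main result gives plants of order $n$ on which every bank with linear, or merely differentiable, dynamics and a linearly bounded read-out needs $2^{\Omega(n)}$ states. This holds even if the read-out is told which actuators are attacked, and it uses no complexity assumption. On other plants, linear banks need superpolynomial order even for bounded attacks and a constant error tolerance. Differentiability cannot be dropped: on the plants of the main result, a Lipschitz recursion with $n$ states suffices.

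## I. Introduction

Control loops that are closed over communication networks can be attacked through those networks. If only a few signals are falsified, redundancy may still allow the state to be estimated [2], [3]. For simultaneous actuator and sensor attacks, Yang, Murguia, Kuijper and Nešić [1] run one Unknown Input Observer (UIO) for each hypothesis about the attacked channels and select an estimate by comparing the observers. Their error bound does not depend on the size of the attacks. The price is a combinatorial number of observers. We study whether that price can be avoided.

Earlier work suggests that it can. For sensor attacks, one partial observer per sensor is enough [4]. State sharing, which goes back to supervisory control [5], generates many observers from one linear filter of small order [6]. For actuator and sensor attacks, a window of $n$ samples determines the delayed state under sparse strong observability [7]. That condition excludes invariant zeros, whereas [1] allows stable ones. In the other direction, secure state reconstruction is NP-hard [8], and unique decoding of linear codes is NP-hard under randomized reductions [9]. These are conditional bounds on computing time and do not limit the number of observer states.

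We prove that under actuator attacks the combinatorial growth cannot, in general, be removed by state sharing. We consider two ways of reading an estimate from a bank. A *memoryless* read-out is an arbitrary function of the current bank state and measurement. A *supervised* read-out may use the whole data record and the true attacked sets, but must be linearly bounded by the current bank state and measurement. The estimator of [1] is of both types. Let at most $q_1$ of $n_u$ actuators and $q_2$ of $n_y$ sensors be attacked, and assume that the UIOs of [1] exist.

1. For each type of read-out, the minimal order of an LTI bank is determined, up to polynomial factors, by a number of distinct invariant zeros (Theorem 1).
2. If $2\le 2q_1\le n_u$, $2q_1<n$ and $n_y=2q_1+2q_2$, the minimal order of an LTI bank with a memoryless read-out is exactly $(n-2q_1)\binom{n_u}{2q_1}\binom{n_y}{2q_2}$ for almost every plant (Theorem 2).
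3. If $q_1\ge2$ and $n_u/q_1$ exceeds a constant, there are plants of order $n_u+O(1)$ on which supervised LTI banks need $(n_u/q_1)^{\Omega(q_1)}$ states (Theorem 3). This matches [1] up to the constant in the exponent. Time-varying differentiable banks can improve on this bound by at most a polynomial factor.
4. There are plants with zeros near the unit circle on which linear banks of order $n_u^{\sqrt{q_1}/100}$ cannot reconstruct attacks of unit amplitude with error below $1/2$ (Theorem 4).

These lower bounds do not apply to every nonlinear estimator. Theorem 5 shows that feeding a decoded estimate back into the dynamics reduces the order to $n$ on the plants of Theorem 3.

It is classical that invariant zeros are fixed poles of a single UIO [10], [11]. The main difficulty here is to build a small plant with exponentially many distinct zeros on sets of $q_1$ actuators, while every set of $2q_1$ actuators still admits a UIO. We do this with a pigeonhole argument in the style of Siegel's lemma. The use of random integer matrices whose kernels contain many sparse vectors, but no large subspace of small support, follows [12]. The tensoring step in Theorem 4 is standard [12], [13].

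Section II collects preliminaries. Section III treats state estimation, and Section IV treats the reconstruction of bounded attacks. Section V gives the feedback estimator, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|v|$ for the Euclidean norm, also for matrices regarded as vectors, and $\|A\|$ for the induced norm. The *weight* $\|v\|_0$ is the number of nonzero entries of $v$. The matrices $B_J$ and $C^J$ consist of the columns of $B$ and the rows of $C$ indexed by $J$. The *nullity* of a matrix is the dimension of its kernel. The field with $p$ elements is $\mathbb F_p$.

### B. Standard Facts

**(F1)** (Frobenius; see [14, Ch. 9].) Let $X$ be an $l\times l$ matrix, $l\ge2$, whose nonzero entries are distinct indeterminates. If $X$ has no zero submatrix of size $i\times(l-i)$ with $0<i<l$, then $\det X$ is irreducible.

**(F2)** (Schwartz–Zippel [15].) A nonzero polynomial of degree $l$ vanishes with probability at most $l/b$ when its variables are independent and uniform on $\{1,\dots,b\}$.

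**(F3)** (McShane [16].) A real Lipschitz function on a subset of $\mathbb R^l$ has a Lipschitz extension to $\mathbb R^l$.

The nullity of an integer matrix over $\mathbb C$ is at most its nullity modulo a prime. We also use $\binom mw\ge(m/w)^w$, and $\sum_{i\le t}\binom mi\le(em/t)^t$ for real $0<t\le m$.

## III. Estimation

Consider the system

$$x^+=Ax+B(u+a_u),\qquad y=Cx+a_y, \tag{1}$$

with state $x\in\mathbb R^n$, known input $u\in\mathbb R^{n_u}$, output $y\in\mathbb R^{n_y}$, and attack signals $a_u,a_y$ of arbitrary size.

**Assumption 1.** The signals $a_u$ and $a_y$ are supported on unknown constant sets of at most $q_1\le n_u$ actuators and $q_2<n_y/2$ sensors.

A *pattern* $J=(J_u,J_s)$ consists of a set of suspected actuators and a set of trusted sensors. A *$J$-trajectory* is a solution of (1) with $a_u$ supported on $J_u$ and $a_y^{J_s}=0$. For $i=1,2$, let $\mathcal J_i$ contain the patterns with

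$$\operatorname{card}(J_u)=\min\{iq_1,n_u\},\qquad \operatorname{card}(J_s)=n_y-iq_2 .$$

The trajectories allowed by Assumption 1 are the $J$-trajectories with $J\in\mathcal J_1$. We call them *admissible*. A trajectory starts *from rest* if $x(0)=0$, $y(0)=0$ and $u\equiv0$. A pattern $S$ *covers* $J$ if $S_u\supseteq J_u$ and $S_s\subseteq J_s$. Any two patterns in $\mathcal J_1$ have a common cover in $\mathcal J_2$.

A number $z\in\mathbb C$ is a *zero* of $J$ if

$$R_J(z)=\begin{bmatrix}zI-A&-B_{J_u}\\ C^{J_s}&0\end{bmatrix}$$

has a nonzero kernel. If $z$ is not an eigenvalue of $A$, this means that $C^{J_s}(zI-A)^{-1}B_{J_u}$ has a nonzero kernel.

**Assumption 2.** Every $J\in\mathcal J_2$ satisfies:

- **(c₁)** $C^{J_s}B_{J_u}$ has full column rank;
- **(c₂)** all zeros of $J$ lie in the open unit disc.

These are the UIO existence conditions used in [1], written in terms of zeros [11]. The case $q_1=n_u$ gives the complete UIOs of [1], and $2q_1<n_u$ gives the partial ones. Both conditions pass from a pattern to the patterns it covers. We recall the classical reduced-order construction.

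**Lemma 1.** *If $J$ satisfies* (c₁)–(c₂)*, there is an LTI observer of order $n-\operatorname{card}(J_u)$, each of whose poles is $0$ or a zero of $J$, with the following property. When it is started at zero, its estimate satisfies $|\hat x_J(k)-x(k)|\le c\lambda^k|x(0)|$ along all $J$-trajectories, for some $c>0$ and $\lambda\in(0,1)$.*

***Proof:*** Let $E=B_{J_u}(C^{J_s}B_{J_u})^\dagger$. Then $EC^{J_s}$ is a projector onto $\operatorname{im}B_{J_u}$. Factor $I-EC^{J_s}=TV$ with $VT=I$ and $\ker V=\operatorname{im}B_{J_u}$. Along a $J$-trajectory, $x=TVx+Ey^{J_s}$. The observer

$$\eta^+=V(A\hat x_J+Bu)+L(y^{J_s}-C^{J_s}\hat x_J),\qquad \hat x_J=T\eta+Ey^{J_s},$$

therefore gives $(\eta-Vx)^+=(VAT-LC^{J_s}T)(\eta-Vx)$. If $VAT\eta_0=z\eta_0$ and $C^{J_s}T\eta_0=0$ with $\eta_0\ne0$, then $(zI-A)T\eta_0\in\ker V$, so $z$ is a zero of $J$. Thus all unobservable eigenvalues are zeros. Choose $L$ to place the others at $0$. ∎

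### A. Observer Banks and Invariant Zeros

Write $d=(u,y)$. A *bank of order $N$* is a sequence of maps

$$\xi(k)=\Psi_k\big(d(0),\dots,d(k-1)\big)\in\mathbb R^N,\qquad \Psi_k(0)=0 .$$

The bank is *differentiable* if every $\Psi_k$ is differentiable at the origin, and *linear* if every $\Psi_k$ is linear. It is *LTI* if $\xi^+=F\xi+Gd$ with $\xi(0)=0$. For example, any recursion $\xi^+=f_k(\xi,d)$ started at zero, with $f_k$ differentiable and $f_k(0,0)=0$, is a differentiable bank.

A *read-out* produces an estimate $\hat x(k)$.

- It is **memoryless** if $\hat x(k)=\phi_k(\xi(k),y(k))$ for some maps $\phi_k$. No regularity is required.
- It is **supervised** if there are constants $\gamma_k$ with
$$|\hat x(k)|\le\gamma_k\big(|\xi(k)|+|y(k)|\big). \tag{2}$$
Subject to (2), it may depend arbitrarily on all data up to time $k$ and on the true attacked sets. Its own memory is not counted.

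Every rule that selects, averages or takes medians of finitely many linear functions of $(\xi,y)$ satisfies (2). A read-out is **secure** if there are $\bar c>0$ and $\bar\lambda\in(0,1)$ such that all admissible trajectories satisfy

$$|\hat x(k)-x(k)|\le\bar c\,\bar\lambda^k|x(0)|,\qquad k\ge0. \tag{3}$$

This is the guarantee of [1] with initial guess zero.

Let $N_1$ and $N_2$ be the least orders of LTI banks that have a secure supervised read-out and a secure memoryless read-out, respectively. Let $Z_i$ be the number of distinct complex numbers that are zeros of some pattern in $\mathcal J_i$ and are not eigenvalues of $A$.

We say that a linear bank *separates* $J$ if, for all $k$ and all $J$-trajectories from rest, $\xi(k)=0$ and $y(k)=0$ imply $x(k)=0$.

**Lemma 2.** *(a) If a differentiable bank has a secure supervised read-out, its derivative at the origin separates every $J\in\mathcal J_1$.*

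*(b) If a linear bank has a secure memoryless read-out, it separates every $J\in\mathcal J_2$.*

***Proof:*** By (3), $\hat x=x$ on admissible trajectories from rest.

(a) Scale such a trajectory by $s>0$. Then (2) gives
$$|x(k)|\le\gamma_k\big(s^{-1}|\Psi_k(sd)|+|y(k)|\big).$$
Let $s\to0$.

(b) By splitting the attacked channels into two groups, write a $J$-trajectory from rest as the difference of two admissible trajectories from rest. If the difference has $\xi(k)=0$ and $y(k)=0$, both receive the same estimate at time $k$. Their states then coincide. ∎

**Theorem 1.** *Under Assumptions 1–2,*

$$Z_i\le N_i\le n(n_u+n_y)(Z_i+n+1),\qquad i=1,2. \tag{4}$$

*Moreover, a differentiable bank with a secure supervised read-out has order at least $Z_1/(nn_y)$. A linear bank with a secure memoryless read-out has order at least $Z_2/(nn_y)$.*

***Proof:*** *Lower bounds.* By Lemma 2, it suffices to consider a linear bank of order $N$ that separates every $J\in\mathcal J_i$. Fix $k=n+Z_i$. For $0\le j<Z_i$, consider data with $u=0$ whose output vanishes outside the $n$ instants $k-j-n,\dots,k-j-1$. If $b$ stacks these $n$ outputs, then $\xi(k)=\Lambda_jb$ for a matrix $\Lambda_j\in\mathbb R^{N\times nn_y}$.

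Each entry of $\Lambda_j$, viewed as a function of $j$, is a vector in $\mathbb C^{Z_i}$. Let $\mathcal L$ be the span of these vectors. Then $\dim\mathcal L\le Nnn_y$. For an LTI bank, $\Lambda_j=F^j\Lambda_0$, and the Cayley–Hamilton theorem gives $\dim\mathcal L\le N$.

Let $z$ be counted by $Z_i$, with $R_J(z)(v,g)=0$ and $(v,g)\ne0$. Since $B_{J_u}$ is injective, $v=(zI-A)^{-1}B_{J_u}g\neq0$. The matrix $(zI-A)^{-1}$ is a polynomial in $A$, so a complex attack on $J_u$ can steer the state from $0$ to $v$ in $n$ steps. Continue with $a_u^{J_u}(n+j)=z^jg$, and let the sensors outside $J_s$ report zero at all times. Then $x(n+j)=z^jv$ and $y(n+j)=0$ for all $j\ge0$.

Let $b$ stack the first $n$ outputs of this trajectory. Delaying the trajectory by $k-j-n$ steps gives

$$x(k)=z^jv,\qquad y(k)=0,\qquad \xi(k)=\Lambda_jb .$$

By separation, there are matrices $T_J,E_J$ such that $x(k)=T_J\xi(k)+E_Jy(k)$ on all real $J$-trajectories from rest. By linearity, this also holds on complex ones. Hence

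$$z^jv=T_J\Lambda_jb,\qquad 0\le j<Z_i .$$

Taking a nonzero coordinate of $v$ shows that $(1,z,\dots,z^{Z_i-1})\in\mathcal L$. These $Z_i$ Vandermonde vectors are independent, so $\dim\mathcal L\ge Z_i$. All the lower bounds follow.

*Upper bounds.* Let $\pi(z)=\prod(z-z_0)^n$, where $z_0$ ranges over the set consisting of $0$ and all zeros of patterns in $\mathcal J_i$. This polynomial is real and Schur, with degree at most $n(Z_i+n+1)$. Filter every component of $d$ by $1/\pi$ in controller canonical form. The resulting states are the components of $d$ filtered by $z^l/\pi(z)$, $0\le l<\deg\pi$.

For $J\in\mathcal J_i$, the characteristic polynomial of the observer in Lemma 1 divides $\pi$. Hence every $\hat x_J$ is a linear function of these states and $y$. It remains to select an estimate. Let $J^*\in\mathcal J_1$ be a true pattern, and put $\epsilon_k=c\lambda^k|x(0)|$, with $c,\lambda$ common to all observers.

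For $i=2$ we adapt the rule of [1], [3]. Choose $J\in\mathcal J_1$ to minimize the diameter of
$$\{\hat x_S(k):S\in\mathcal J_2\text{ covers }J\},$$
and output any member of this set. The diameter for $J^*$, and hence for $J$, is at most $2\epsilon_k$. Some $S$ covers both $J$ and $J^*$, so the error is at most $3\epsilon_k$.

For $i=1$, knowledge of $J^*$ is not needed. Among the admissible trajectories that reproduce the data up to time $k$, choose one, $\tilde x$, with least initial norm. Output $\hat x_J(k)$ for its pattern $J$. Since $|\tilde x(0)|\le|x(0)|$, this estimate is within $\epsilon_k$ of $\tilde x(k)$. For a common cover $S$ of $J$ and $J^*$, the vector $\hat x_S(k)$ is within $\epsilon_k$ of both $\tilde x(k)$ and $x(k)$. The error is again at most $3\epsilon_k$. ∎

**Remark 1.** For linear banks, the lower bounds need only that the error at each time be bounded over all admissible trajectories from rest. Indeed, a failure of separation can be scaled to give an arbitrarily large error.

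**Remark 2.** If $q_1=0$, every zero is an eigenvalue of $A$. Under the condition of [7], there are no zeros. In both cases $Z_1=Z_2=0$, and (4) gives a bank of polynomial order.

### B. Memoryless Read-Outs

Put $s=\min\{2q_1,n_u\}$. Condition (c₁) forces $n_y\ge s+2q_2$. When equality holds, we can compute $N_2$.

**Theorem 2.** *Let $1\le s<n$ and $n_y=s+2q_2$. The triples $(A,B,C)$ satisfying Assumption 2 form a nonempty open set. For Lebesgue-almost every triple in this set,*

$$N_2=(n-s)\binom{n_u}{s}\binom{n_y}{2q_2}.$$

***Proof:*** For $J\in\mathcal J_2$, the matrix $R_J$ is square, and

$$\Delta_J(z):=\det R_J(z)=\det(zI-A)\det\big(C^{J_s}(zI-A)^{-1}B_{J_u}\big).$$

This polynomial has degree at most $n-s$, and its coefficient of $z^{n-s}$ is $\det(C^{J_s}B_{J_u})$. Openness follows from continuity of roots. Generic $B,C$ satisfy (c₁), and multiplying $A$ by $\varepsilon>0$ multiplies all zeros by $\varepsilon$. So the set is nonempty.

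Now regard $z$ and the entries of $A,B,C$ as indeterminates. After the invertible substitution $A\mapsto zI-A$, the entries of $R_J$ are distinct indeterminates, up to sign, except for an $s\times s$ zero block. Since $2s<n+s$, (F1) shows that $\Delta_J$ is irreducible. Different patterns involve different columns of $B$ or rows of $C$, so no two $\Delta_J$ are proportional. None divides $\det(zI-A)$, which does not involve $B$.

By Gauss's lemma, $\prod_J\Delta_J$ is squarefree and coprime to $\det(zI-A)$ in $\mathbb R(A,B,C)[z]$. The corresponding discriminant and resultant are nonzero polynomials in $(A,B,C)$. Off their zero sets, $Z_2=(n-s)\operatorname{card}(\mathcal J_2)$, and Theorem 1 gives the lower bound.

To attain it, run the observers of Lemma 1 side by side for all $J\in\mathcal J_2$, and use the diameter rule from the proof of Theorem 1. ∎

For the dimensions of Example 2 in [1], the generic minimum is $18$ states. The bank used there has $90$.

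**Example 1.** Let $q_1=1$, $q_2=0$, $n_u\ge2$ and $\tilde u=u+a_u$. Consider

$$x_1^+=\sum_i\tilde u_i,\qquad x_2^+=\sum_i2^{-i}\tilde u_i-x_3,\qquad x_3^+=\sum_i4^{-i}\tilde u_i,\qquad y=(x_1,x_2).$$

The transfer matrix from actuators $i<j$ has determinant $z^{-3}(2^{-j}-2^{-i})(z-2^{-i}-2^{-j})$. The zeros $2^{-i}+2^{-j}$ are distinct, stable and nonzero, while $A$ is nilpotent. Thus this third-order plant has $N_2=\binom{n_u}2$.

### C. Supervised Read-Outs

For the generic plants of Theorem 2, distinct patterns in $\mathcal J_2$ share no zero. A pattern in $\mathcal J_1$ with two covers therefore has no zeros, and a supervisor removes the combinatorial growth. We now show that this remedy can fail.

The construction has two parts. A constant matrix leaves a kernel of bounded dimension on every small set of actuators. A bounded number of polynomial rows then removes these kernels at all but finitely many frequencies. Both parts take so few values on sparse binary vectors that exponentially many exceptional frequencies must remain.

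**Lemma 3.** *For every integer $K\ge3$ there are integers $\ell,M_0$ with the following property. If $w\ge1$ and $M:=m/w\ge M_0$, there is an integer matrix $H$ with $m$ columns and at most $(2K+1)w$ rows such that:*

*(i) any $Kw$ columns of $H$ have nullity less than $\ell$;*

*(ii) $v\mapsto Hv$ is constant on a set $\Omega$ of at least $M^{w/2}$ vectors in $\{0,1\}^m$ of weight $w$.*

***Proof:*** Set $\alpha=16K$, $\ell=\alpha+1$, $\delta=1/(2\alpha+4)$ and $r=2Kw$. Choose a prime $p\in[M^{1/\alpha},2M^{1/\alpha}]$. All estimates below hold once $M$ exceeds a constant depending only on $K$.

Let $H_0$ be an $r\times m$ matrix with independent entries. With probability $\theta=\min\{1,p/w\}$, an entry is uniform on $\{0,\dots,p-1\}$. Otherwise it is zero. Call a subspace $V\subseteq\mathbb F_p^m$ *heavy* if its nonzero vectors have weight at least $\delta w$. If $V$ is heavy and has dimension $l\le\ell$, orthogonality of characters shows that a given row annihilates $V$ with probability

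$$p^{-l}\sum_{v\in V}(1-\theta)^{\|v\|_0}\le p^{-l}+e^{-\delta p}\le2p^{-l}.$$

Consider three events, with kernels taken modulo $p$.

1. The kernel of $H_0$ contains a vector of weight in $[\delta w,2\delta w]$. There are at most $(eMp/(2\delta))^{2\delta w}\le p^w$ candidates. The probability is at most $p^w(2/p)^{2Kw}$.
2. The kernel contains a heavy $\ell$-dimensional subspace supported within $Kw$ coordinates. There are at most $\binom m{Kw}p^{\ell Kw}\le(Mp^\ell)^{Kw}$ candidates. The probability is at most $(4Mp^{-\ell})^{Kw}\le(4/p)^{Kw}$.
3. The entries of $H_0$ sum to more than $2rMp^2$. Their expected sum is at most $rm\theta p\le rMp^2$, so the probability is at most $1/2$.

Fix an $H_0$ for which none of these events occurs.

Take a maximal family of nonzero kernel vectors with disjoint supports and weights below $\delta w$. The union $I$ of their supports has fewer than $\delta w$ elements, since otherwise a partial sum would produce event 1. Form $H$ by appending to $H_0$ the unit rows indexed by $I$. A nonzero kernel vector of $H$ vanishes on $I$, so by maximality its weight is at least $\delta w$. The kernel of $H$ is thus heavy. The exclusion of event 2 gives (i) modulo $p$, and hence over $\mathbb C$.

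Over the binary vectors $v$ of weight $w$, the entries of $H_0v$ have average sum at most $2rp^2$. So for at least $M^w/2$ of these vectors the sum is at most $4rp^2$. On them, $Hv$ takes at most

$$2^w\binom{r+4rp^2}{r}\le2^wp^{3r}=(2p^{6K})^w$$

values. Since $p^{6K}\le2^{6K}M^{3/8}$, one value is taken at least $M^{w/2}$ times. ∎

**Lemma 4.** *In the setting of Lemma 3, let $D=16K\ell$ and $\nu=\lceil M^{w/(8\ell D)}\rceil$. If $M_0$ is large enough, depending only on $K$, there is a real $\ell\times m$ polynomial matrix $P(t)$ of degree at most $D$ such that the equations*

$$Hg=0,\qquad P(t)g=0,\qquad g\ne0, \tag{5}$$

*(i) have a complex solution of weight at most $Kw$ for only finitely many $t\in\mathbb C$;*

*(ii) have a real solution of weight at most $2w$ for every $t\in\{1,\dots,\nu\}$.*

***Proof:*** Choose $\ell\times m$ matrices $P_0,\dots,P_D$ with independent entries uniform on $\{1,\dots,\nu^D\}$, and put

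$$P(t)=\sum_{j=0}^DP_j\prod_{0\le i\le D,\ i\ne j}(t-i).$$

For each set of $Kw$ coordinates, let the columns of $X$ be a real basis of the vectors in $\ker H$ supported there. Suppose that there are $l\ge1$ columns. By Lemma 3, $l<\ell$. The top $l\times l$ minor of $P_jX$ is a nonzero polynomial of degree $l$ in the entries of $P_j$. By (F2), it vanishes for all $j$ with probability at most

$$(\ell\nu^{-D})^{D+1}\le\ell^{D+1}M^{-2Kw}.$$

There are at most $M^{Kw}$ coordinate sets. For large $M$, we can therefore fix the $P_j$ so that, for every such $X$, some $P_jX$ is injective. Since $P(j)$ is a nonzero multiple of $P_j$, each $P(t)X$ loses column rank at only finitely many $t$. This proves (i).

For large $M$ we have $\nu\ge D$. If $t\in\{1,\dots,\nu\}$ and $v\in\Omega$, the entries of $P(t)v$ are then integers of modulus at most $(D+1)w\nu^{2D}$. For fixed $t$, the number of possible values of $P(t)v$ is at most

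$$\big(3(D+1)w\nu^{2D}\big)^\ell\le\big(3(D+1)4^Dw\big)^\ell M^{w/4}<M^{w/2}.$$

The last inequality holds for large $M$, uniformly in $w$, because $w\le2^w$. Two distinct vectors of $\Omega$ thus have the same image under $P(t)$. Their difference solves (5). ∎

We can now prove the main result. Assumption 2 corresponds to $\kappa=2$ below, and larger $\kappa$ means more redundancy.

**Theorem 3.** *For every integer $\kappa\ge2$ there are constants $c_\kappa,\Gamma_\kappa>0$ with the following property. Let $q_1\ge2$, $q_2=0$ and $n_u\ge\Gamma_\kappa q_1$. There is a system (1) with*

$$n\le n_u+\Gamma_\kappa,\qquad n_y\le\Gamma_\kappa q_1,$$

*with $A$ nilpotent and $B$ of full column rank, such that:*

*(a) every set of $\kappa q_1$ actuators, together with all sensors, satisfies* (c₁)–(c₂)*;*

*(b) every LTI bank with a secure supervised or memoryless read-out has order at least*
$$(n_u/q_1)^{c_\kappa q_1};$$

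*(c) every differentiable bank with a secure supervised read-out has order at least*
$$(n_u/q_1)^{c_\kappa q_1}/(nn_y).$$

*For $q_1=\lfloor n_u/\Gamma_\kappa\rfloor$, both bounds are $2^{\Omega(n)}$.*

***Proof:*** Apply Lemmas 3–4 with $m=n_u$, $w=\lfloor q_1/2\rfloor\ge q_1/3$ and $K=3\kappa$. Then $Kw\ge\kappa q_1$. Let $\mathcal E$ be the finite set of values $t$ in Lemma 4(i). Choose a real $\mu\notin\mathcal E$ and any $0<\varepsilon<\operatorname{dist}(\mu,\mathcal E)$. Expand $P(\mu+\tau)=\sum_{j=0}^DQ_j\tau^j$.

The plant has state blocks $x_0\in\mathbb R^{n_u}$ and $x_1,\dots,x_D\in\mathbb R^\ell$. With $x_{D+1}:=0$, its equations are

$$\begin{aligned}x_0^+&=u+a_u,\\ x_j^+&=\varepsilon(x_{j+1}+Q_jx_0),\qquad 1\le j\le D,\\ y&=(Hx_0,\ Q_0x_0+x_1).\end{aligned} \tag{6}$$

Thus $n=n_u+\ell D$ and $n_y\le(2K+1)w+\ell$. The matrix $A$ is nilpotent, $B$ has full column rank, and

$$CB=\begin{bmatrix}H\\P(\mu)\end{bmatrix},\qquad C(zI-A)^{-1}B=\frac1z\begin{bmatrix}H\\P(\mu+\varepsilon/z)\end{bmatrix}.$$

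Since $\mu\notin\mathcal E$, any $\kappa q_1$ columns of $CB$ are independent. If $z\ne0$ is a zero for such a set of actuators, then $\mu+\varepsilon/z\in\mathcal E$. Hence $|z|\le\varepsilon/\operatorname{dist}(\mu,\mathcal E)<1$. This proves (a).

By Lemma 4(ii), the $\nu$ distinct nonzero numbers $\varepsilon/(t-\mu)$, $t=1,\dots,\nu$, are zeros of patterns in $\mathcal J_1$. Therefore

$$Z_2\ge Z_1\ge\nu\ge(n_u/q_1)^{q_1/(24\ell D)}.$$

Theorem 1 gives (b) and (c). ∎

**Remark 3.** On these plants, the bank of [1] has $n\big[\binom{n_u}{q_1}+\binom{n_u}{2q_1}\big]=(n_u/q_1)^{O(q_1)}$ states. So (b) is tight up to the constant in the exponent. To allow $q_2>0$, repeat every sensor $2q_2+1$ times. Assumption 2 then holds and the zeros persist.

## IV. Reconstruction of Bounded Attacks

Theorem 3 uses the requirement that the error be independent of the attack amplitude. We now obtain a weaker, but still superpolynomial, bound without that requirement. The zeros must be placed near the unit circle, which calls for a sharper form of Lemma 3. A closely related matrix is constructed in [12, Theorem 4.2]. We give a short proof of the version needed here.

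**Lemma 5.** *Let $w\ge40$, let $p\in[w^{20},2w^{20}]$ be prime, and let $m=p^{20}$. There is an $18w\times m$ integer matrix $H$ such that any $\lfloor3w/2\rfloor$ columns have nullity at most one, and $\ker H$ contains a set $\Omega$ of at least $m^{w/40}$ binary vectors of weight $w$.*

***Proof:*** Choose the entries independently. In the first $m-1$ columns they are uniform on $\{0,\dots,p-1\}$, and in the last column they are uniform on $\{1-wp,\dots,0\}$. Call $H$ *good* if its kernel modulo $p$ contains no two-dimensional subspace supported on at most $3w/2$ coordinates.

Let $v$ be binary, with weight $w$ and last entry one. Whatever the first $m-1$ columns are, $Hv=0$ has probability $(wp)^{-18w}$. Conditional on this event, the rows of $H$ modulo $p$ are therefore independent and uniform on $v^\perp$.

At most $m^{3w/2}p^{3w}=p^{33w}$ of the forbidden subspaces do not contain $v$. Each lies in the kernel with conditional probability $p^{-36w}$. At most $m^{w/2}p^{3w/2}=p^{23w/2}$ of them contain $v$. Each of these lies in the kernel with conditional probability $p^{-18w}$. So $H$ is good with conditional probability at least $1/2$.

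Summing over $v$, the expected number of such vectors for which $Hv=0$ and $H$ is good is at least

$$\tfrac12(m/w)^{w-1}(wp)^{-18w}\ge\tfrac12p^{19.95(w-1)-18.9w}\ge p^{w/2}.$$

Some good $H$ therefore has at least $p^{w/2}=m^{w/40}$ such kernel vectors. ∎

**Theorem 4.** *Let $q_1=w^2$ for an integer $w\ge800$, and let $q_2=0$. There are an integer $T$ and a system (1) satisfying Assumption 2, with $n_u=\Theta(q_1^{400})$, $n=3n_u$ and $n_y\le n_u$, whose state consists of the last three applied inputs and which has the following property.*

*For every linear bank of order $N\le n_u^{\sqrt{q_1}/100}$ and every $k\ge T$, some admissible trajectory from rest satisfies*

$$\sup_j|a_u(j)|\le1,\qquad \xi(k)=0,\qquad y(k)=0,\qquad |x(k)|\ge|a_u(k-1)|\ge\tfrac12 .$$

*Consequently, every supervised or memoryless read-out of $x(k)$, or of $a_u(k-1)$, has error at least $1/2$ on this trajectory or its negative.*

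***Proof:*** *The plant.* Take $H$ and $\Omega$ from Lemma 5. There is a finite set $\mathcal V\supseteq\Omega$ of nonzero, pairwise nonproportional real vectors in $\ker H$ such that every complex kernel vector of weight at most $3w/2$ is a multiple of one of them. Choose $\beta\in\mathbb R^m$ with $\beta^\top v\ne0$ for all $v\in\mathcal V$. For a small generic $\alpha\in\mathbb R^m$, the equations

$$\cos\theta_v=\alpha^\top v/\beta^\top v$$

define distinct angles $\theta_v\in(0,\pi)$. For $\rho\in(0,1)$, to be fixed below, put

$$\tilde H(\zeta)=\sum_{i=0}^2\tilde H_i\zeta^i=\begin{bmatrix}H\\(1+\rho^2\zeta^2)\beta^\top-2\rho\zeta\alpha^\top\end{bmatrix}.$$

For $v\in\mathcal V$,

$$\tilde H(\zeta)v=\big(1-2\rho\zeta\cos\theta_v+\rho^2\zeta^2\big)\begin{bmatrix}0\\\beta^\top v\end{bmatrix}. \tag{7}$$

The scalar factor has roots of modulus $1/\rho$. Thus, for $|\zeta|\le1$, every nonzero vector in $\ker\tilde H(\zeta)$ has weight greater than $3w/2$.

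Let $n_u=m^2$, and arrange $u+a_u$ as an $m\times m$ matrix $X$. Define

$$x(k)=\big(X(k-1),X(k-2),X(k-3)\big),$$
$$y(k)=\sum_{i=0}^2\big(\tilde H_iX(k-1-i),\ \tilde H_iX(k-1-i)^\top\big).$$

Then $n_y=2m(18w+1)\le n_u$. Suppose that $|\zeta|\le1$ and that a matrix $X\ne0$ satisfies $\tilde H(\zeta)X=\tilde H(\zeta)X^\top=0$. It has more than $3w/2$ nonzero rows, each of weight greater than $3w/2$. Hence its weight exceeds $9w^2/4>2q_1$. Taking $\zeta=0$ proves (c₁), and taking $\zeta=1/z$ with $|z|\ge1$ proves (c₂).

*Choice of $T$ and $\rho$.* For $v\in\Omega$, define $f_v\in\mathbb R^T$ by

$$f_v(j)=\rho^j\sin\big((j+1)\theta_v\big),\qquad 0\le j<T.$$

At $\rho=1$, the Gram matrix of the vectors $\sqrt{2/T}\,f_v$ tends to the identity as $T\to\infty$. Fix $T$, and then $\rho<1$, so that its eigenvalues lie in $[4/5,6/5]$.

*The attack.* Fix the bank and $k\ge T$. For data with $u=0$ and $y(i)=0$ for $i\le k-T$, linearity gives

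$$\big(\xi(k),y(k)\big)=\sum_{j=0}^{T-1}\Lambda_jy(k-j)$$

for some matrices $\Lambda_j$. Let $\mathcal L\subseteq\mathbb R^T$ be spanned by their entries, viewed as functions of $j$. Since $w\ge800$,

$$\dim\mathcal L\le(N+n_y)n_y\le2n_u^{w/100+1}\le\tfrac14n_u^{w/80}\le\tfrac14\operatorname{card}(\Omega).$$

The squared norms of the projections of the vectors $\sqrt{2/T}\,f_v$ onto $\mathcal L$ sum to at most $\frac65\dim\mathcal L$. For some $v\in\Omega$, this squared norm is therefore at most $3/10$. The projection $r$ of $f_v$ onto $\mathcal L^\perp$ then satisfies

$$|r|^2\ge\frac T2\Big(\frac45-\frac3{10}\Big)=\frac T4 .$$

Put $\sigma_j=\sum_{i=j}^{T-1}f_v(i-j)r_i$ for $0\le j<T$, and $\sigma_j=0$ for $j\ge T$. Then $\sigma_0=|r|^2$ and $|\sigma_j|\le\sqrt T|r|$. The recurrence satisfied by $f_v$ gives

$$\sigma_j-2\rho\cos\theta_v\,\sigma_{j+1}+\rho^2\sigma_{j+2}=r_j\sin\theta_v,\qquad 0\le j<T. \tag{8}$$

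Apply the attack

$$a_u(k-1-j)=\frac{\sigma_j}{\sqrt T|r|}\,\frac{vv^\top}{w},\qquad 0\le j<T,$$

with $a_u=0$ at all other times. It uses $w^2=q_1$ actuators, has amplitude at most one, and satisfies $|a_u(k-1)|=|r|/\sqrt T\ge1/2$. By (7) and (8), there is a fixed vector $\bar y$ with $y(k-j)=r_j\bar y$ for $0\le j<T$, and all earlier outputs vanish. Since $r\perp\mathcal L$, we obtain $(\xi(k),y(k))=0$.

A supervised read-out must now return zero. A memoryless read-out returns the same value for this trajectory and its negative. ∎

**Remark 4.** On this plant, with attacks of unit amplitude from rest, the constant estimate zero has state error at most $\sqrt3$. The banks in Theorem 4 therefore improve on ignoring the data by at most a constant factor.

## V. Feedback of the Estimate

The preceding bounds allow nonsmooth read-outs but require differentiable dynamics. The next result shows that this restriction is essential.

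**Theorem 5.** *Let $q_2=0$ and $2\le2q_1\le n_u$, and suppose that any $2q_1$ columns of $CB$ are independent. There is $\varepsilon_0>0$, depending only on $B,C,q_1$, such that if $\|A\|<\varepsilon_0$, a time-invariant, globally Lipschitz recursion of order $n$ has a secure read-out that is both memoryless and supervised.*

***Proof:*** On vectors $a$ of weight at most $q_1$, the map $a\mapsto CBa$ has a Lipschitz inverse. Extend this inverse, component by component, to a Lipschitz map $\psi:\mathbb R^{n_y}\to\mathbb R^{n_u}$ using (F3). Consider

$$\hat x=\phi(\xi,y):=\xi+B\psi(y-C\xi),\qquad \xi^+=A\hat x+Bu,\qquad \xi(0)=0 .$$

The map $\phi$ is Lipschitz and vanishes at the origin, so (2) holds. Let $\gamma\ge1$ be a Lipschitz constant of $\phi$ in $\xi$.

Put $\bar\xi(0)=x(0)$ and $\bar\xi(k+1)=Ax(k)+Bu(k)$. With the convention $a_u(-1)=0$, we have $y(k)-C\bar\xi(k)=CBa_u(k-1)$. Hence $x(k)=\phi(\bar\xi(k),y(k))$. The error $e=\hat x-x$ therefore satisfies

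$$|e(0)|\le\gamma|x(0)|,\qquad |e(k+1)|\le\gamma\|A\|\,|e(k)|.$$

Take $\varepsilon_0=1/\gamma$. ∎

In (6), $A$ is proportional to $\varepsilon$, while $B$ and $C$ do not depend on it. Theorem 3 holds for all small $\varepsilon>0$. We may thus choose its plants so that differentiable dynamics require $2^{\Omega(n)}$ states and Lipschitz dynamics require at most $n$, for the same guarantee (3) and the same class (2) of read-outs.

## VI. Conclusion

Invariant zeros determine, up to polynomial factors, how far a bank of UIOs can be compressed. For LTI banks with memoryless read-outs and the least number of sensors, a reduced-order version of the bank of [1] is generically minimal. With supervision, the worst-case order is still exponential, even when the attacked actuators are known. For linear banks, a superpolynomial bound persists for bounded attacks and constant error. The plants of Theorems 3 and 4 are obtained probabilistically, and their constants are not optimized. We have not determined whether the exponent $\sqrt{q_1}$ in Theorem 4 can be raised to order $q_1$.
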